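# Density thresholds for the Johnson–Lindenstrauss lemma in $\ell_1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ailon and Chazelle, and later Matoušek, mapped Euclidean space into $\ell_1$ by sparse random matrices that nearly preserve the length of each unit vector $x$ with $\|x\|_\infty\le\alpha$. We ask for the least error attainable by arbitrary matrices whose rows have at most a fraction $q$ of nonzero entries, when the dimension is large and the failure probability is small. For fixed $q<1$ and $\alpha\to0$ the answer is a staircase. The error has order $\alpha^2$ for $q<\frac13$, order $\alpha^6$ for $\frac13<q<\frac7{15}$, and in general order $\alpha^{4r+2}$ between $q_r=1-\frac{(2r)!!}{(2r+1)!!}$ and $q_{r+1}$. At $q=q_r$ it has order $\alpha^{4r}$, except at Achlioptas's density $\frac13$, where the order is $\alpha^4\log\frac1\alpha$.

The upper bounds use the usual number of rows, while the lower bounds allow dependent entries and any number of rows. For a fraction $p\le\frac17$ of zeros and every $\alpha$, we also determine the error up to constant factors and a constant in the exponent.

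# 1 Introduction

We start from the following sparse $\ell_1$ form of the Johnson–Lindenstrauss lemma [7]. Write $\|\cdot\|$ for the Euclidean norm, and call $x\in\mathbf R^n$ *$\alpha$-spread* if $\|x\|_\infty\le\alpha\|x\|$. Call a random $k\times n$ matrix $A$ an *$(\alpha,\varepsilon,\delta)$-embedding* if every $\alpha$-spread $x$ satisfies

$$\mathrm{Prob}\Big[(1-\varepsilon)\|x\|\le\|Ax\|_1\le(1+\varepsilon)\|x\|\Big]\ge1-\delta .$$

**Theorem 1.1** ([2]; see [9, Theorem 5.1]) *Let $\varepsilon\in(0,\frac12)$, $q=2\alpha^2/\varepsilon\le1$, and $k=C\varepsilon^{-2}\log\frac4\delta$, with $C$ a large constant. Let the entries of a $k\times n$ matrix be independent, standard normal with probability $q$, and $0$ otherwise. Then a suitable multiple of this matrix is an $(\alpha,\varepsilon,\delta)$-embedding.*

Matoušek [9] proved a version with nonzero entries $\pm1$, at the larger density $q=O(\alpha^2/\varepsilon^2)$. He also isolated the difficulty that is special to $\ell_1$: the expectation of $\|Ax\|_1$ depends on the direction of $x$. This bias does not decrease when rows are added. It vanishes for dense Gaussian matrices, and Theorem 1.1 bounds it by $O(\alpha^2/q)$. For dense $\pm1$ matrices, Yu [15] recently showed that it has order exactly $\alpha^2$; a related second-order estimate is due to El Karoui and Jiao [3].

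All these results fix the distribution of the entries. *How much bias is forced by the zeros alone, if everything else about the matrix may be chosen freely?*

Say that $A$ has *density at most $q$* if each row always has at most $qn$ nonzero entries. (A bound on the overall fraction of nonzeros could be met by appending zero rows.) Let $\varepsilon^*(q,\alpha)$ be the infimum of those $\varepsilon$ for which $(\alpha,\varepsilon,\delta)$-embeddings of density at most $q$ exist for all sufficiently large $n$ and all $\delta>0$. The number of rows is unrestricted. Clearly $\varepsilon^*\le1$, and $\varepsilon^*$ is nonincreasing in $q$.

Sparsity has been studied closely for the Euclidean target norm [4], [10], where there is no bias and the obstacle is concentration. In that setting Achlioptas [1] used entries $0,\pm\sqrt3$ with density $\frac13$. This is the least density compatible with the Gaussian second and fourth moments, although for well-spread vectors much sparser matrices work too; see [9] and [5]. More generally, the largest atom at $0$ compatible with a given number of Gaussian moments is known from the classical moment problem; see Lindsay and Basak [8] and Portnoy [12]. It leads to the densities

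$$q_r=1-\frac{2\cdot4\cdots(2r)}{3\cdot5\cdots(2r+1)},\qquad q_0=0,\quad q_1=\tfrac13,\quad q_2=\tfrac7{15},\quad q_3=\tfrac{19}{35},\ \dots$$

**This paper.** We show that every $q_r$, $r\ge1$, is a threshold for embeddings into $\ell_1$. For fixed $q$ and $\alpha\to0$, the order of $\varepsilon^*(q,\alpha)$ is as follows.

| $q$ | $(0,\frac13)$ | $\frac13$ | $(\frac13,\frac7{15})$ | $\frac7{15}$ | $(\frac7{15},\frac{19}{35})$ | $q_r$, $r\ge2$ | $(q_r,q_{r+1})$ |
|---|---|---|---|---|---|---|---|
| $\varepsilon^*$ | $\alpha^2$ | $\alpha^4\log\frac1\alpha$ | $\alpha^6$ | $\alpha^8$ | $\alpha^{10}$ | $\alpha^{4r}$ | $\alpha^{4r+2}$ |

Theorems 3.1 and 4.1 also describe the passage between the steps. For fixed $r$, small $\alpha$, and $q\in[q_r,q_{r+1}]$, they show that $\varepsilon^*(q,\alpha)$ has the order of

$$F_r(q,\alpha)=\alpha^{4r+2}\,\frac{q_{r+1}-q+\alpha^2}{q-q_r+\alpha^2},$$

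unless $q$ lies within $O(\alpha^2\log\frac1\alpha)$ of $\frac13$. In the left half of that window the order is $\alpha^4\log\frac1\alpha$. In the right half our bounds differ by a factor $O(\log^2\frac1\alpha)$.

Thus, for $q\le\frac14$ and large $n$, no matrices improve on Theorem 1.1 by more than a constant factor, while for fixed $q>\frac13$ its error can be cubed. Along the way we remove the extra factor $1/\varepsilon$ from the $\pm1$ result of [9] (Corollary 2.3).

The lower bounds are the main work, since a single row may have heavy-tailed entries and the biases of different rows may cancel. They hold whenever $\delta\le\varepsilon^2$ and $n\ge\max(\varepsilon^{-2},\alpha^{-3})$. They do not address $\alpha$ close to $n^{-1/2}$, the range that arises after a randomized Walsh transform in [2].

Section 5 treats densities near $1$, with absolute constants. For $q=1-p\ge\frac67$ and every $\alpha$, the error is $\min(p,\alpha)^{\Theta(1/\max(p,\alpha)^2)}$, up to constant factors.

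We end this section with three standard facts. Throughout, $G$ is a standard normal variable independent of everything else, $\beta=\mathbf E|G|=\sqrt{2/\pi}$, and $\mu_l(X)=\mathbf E[X^{2l}]$. The monic Hermite polynomials, orthogonal for the law of $G$, are denoted by $H_j$.

(F1) For every integrable $Y$,
$$\beta-\mathbf E|Y|=\frac2\pi\int_0^\infty\big(\mathbf E[\cos tY]-e^{-t^2/2}\big)\frac{\mathrm dt}{t^2}.$$

(F2) (Gauss–Hermite quadrature [13].) Let $0,\pm\zeta_1,\dots,\pm\zeta_r$ be the zeros of $H_{2r+1}$. There is a symmetric variable $\Gamma_r$, taking exactly these values, such that $\mathrm{Prob}[\Gamma_r\ne0]=q_r$, $\mu_l(\Gamma_r)=\mu_l(G)$ for $l\le2r$, and $\mu_{2r+1}(\Gamma_r)=\mu_{2r+1}(G)-(2r+1)!$. Consequently $K_r(z)=\prod_{i=1}^r(1-z/\zeta_i^2)$ satisfies $\mathbf E[K_r(G^2)^2]=1-q_r$.

(F3) $\log y\ge3(y-1)-(y^2-1)$ for all $y\ge\frac12$.

# 2 The bias of a distribution

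In this section $X$ is symmetric with variance $1$, and $\psi(u)=\mathbf E[\cos uX]$. Its *bias* is

$$b(X,\alpha)=\sup\Big|\,\mathbf E\big|\textstyle\sum_jx_jX_j\big|-\beta\,\Big|,$$

where the $X_j$ are independent copies of $X$ and the supremum is over $\alpha$-spread unit vectors of all dimensions.

**Lemma 2.1** *Suppose that $\mathrm{Prob}[X\neq0]\le q$ and $\mathbf E[e^{uX}]\le e^{Cu^2}$ for $|u|\le\alpha$. Let $\varepsilon\in(0,1]$ satisfy $\varepsilon\ge3b(X,\alpha)$, and let $k\ge C'\varepsilon^{-2}\log\frac2\delta$, where $C'$ depends only on $C$. Then the $k\times n$ matrix with independent entries distributed as $X/(\beta k)$ is an $(\alpha,\varepsilon,\delta)$-embedding. For $n$ large, independently of $\delta$, there is also one with $k$ rows and density at most $q$. In particular, $\varepsilon^*(q,\alpha)\le3b(X,\alpha)$.*

**Proof.** Let $Y=\sum x_jX_j$, with $x$ an $\alpha$-spread unit vector. Then $\mathbf E[e^{|Y|}]\le2e^C$ and $|\mathbf E|Y|/\beta-1|\le0.42\varepsilon$. By Bernstein's inequality, an average of $k$ independent copies of $|Y|/\beta$ is within $\varepsilon/2$ of its mean, except with probability $2e^{-\Omega(k\varepsilon^2)}$. This is the first claim.

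For the second, replace each entry by $0$ independently with a small probability $\kappa>0$. Then replace every row with more than $qn$ nonzero entries by the zero row. The first step changes $\mathbf E|Y|$ by at most $\sqrt\kappa$. The second changes it by at most the square root of the probability that a row is replaced, which tends to $0$ as $n\to\infty$. The bound on $\mathbf E[e^{|Y|}]$ survives both steps, so the same argument applies. $\square$

The exponential moment condition holds with $C=1$ whenever $|X|\le1/\alpha$.

It is classical that matching moments speeds up the Central Limit Theorem for variables that are far from lattice-valued [11]. Our variables will be nearly discrete, so we keep the lattice term explicit.

**Lemma 2.2** *Let $d\ge2$, $a\in(0,\frac12]$, and $\alpha\le\min(\frac12,u_0)$. Suppose that $|\psi(u)|\le e^{-au^2}$ on $[0,u_0]$. Then, up to a factor depending only on $a$ and $d$, the bias is at most*

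$$\sum_{l=2}^{d-1}|\mu_l(X)-\mu_l(G)|\,\alpha^{2l-2}+\mu_d(X)\,\alpha^{2d-2}+e^{-au_0^2/\alpha^2}+\alpha\int_{u_0}^\infty|\psi(u)|^{1/\alpha^2}\frac{\mathrm du}{u^2}.$$

**Proof.** We apply (F1), with $\mathbf E[\cos tY]=\prod_j\psi(x_jt)$ and all $x_j\ne0$. For $t\le u_0/\alpha$, replacing the factors one at a time gives

$$\Big|\prod_j\psi(x_jt)-e^{-t^2/2}\Big|\le e^{-3at^2/4}\sum_j\big|\psi(x_jt)-e^{-x_j^2t^2/2}\big|.$$

Taylor's formula and $\sum_jx_j^{2l}\le\alpha^{2l-2}$ then yield the first two terms.

For $t\ge u_0/\alpha\ge1$ we follow Haagerup [6] and use the weighted AM–GM inequality:
$$\prod_j|\psi(x_jt)|\le\sum_jx_j^2\,|\psi(x_jt)|^{1/x_j^2}.$$
The power $|\psi(x_jt)|^{1/x_j^2}$ is at most $e^{-at^2}$ if $|x_j|t\le u_0$, and at most $|\psi(x_jt)|^{1/\alpha^2}$ otherwise. The former case and the Gaussian term give the third term. The latter gives the fourth, on substituting $u=|x_j|t$. $\square$

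**Corollary 2.3** *Let $\alpha^2\le q\le1$, and let the symmetric variable $S$ be $\pm q^{-1/2}$ with probability $q$ and $0$ otherwise. Then $b(S,\alpha)=O(\alpha^2/q)$. Hence Theorem 1.1 holds with random signs in place of normal variables and $q=C_*\alpha^2/\varepsilon\le1$, for an absolute constant $C_*$.*

**Proof.** We may assume $\alpha\le\frac12$. We have $\psi(u)^2\le\mathbf E[\cos^2uS]=1-q\sin^2(u/\sqrt q)$. So Lemma 2.2 applies with $d=2$, $a=\frac18$, and $u_0=\sqrt q$. With $\lambda=q/\alpha^2\ge1$, its bound is at most

$$\lambda^{-1}+e^{-\lambda/8}+\lambda^{-1/2}\int_1^\infty e^{-(\lambda/2)\sin^2v}\,\frac{\mathrm dv}{v^2}=O(\lambda^{-1}).$$

Since $|S|\le1/\alpha$, Lemma 2.1 gives the second assertion. $\square$

# 3 Matrices built from quadrature rules

In this section all constants may depend on $r$, and $\alpha$ is sufficiently small in terms of $r$.

**Theorem 3.1** *There is an absolute constant $C_0$ with the following property. Let $r\ge0$ and $q\in[q_r,q_{r+1}]$. If $|q-\frac13|\ge C_0\alpha^2\log\frac1\alpha$, then*
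$$\varepsilon^*(q,\alpha)=O(F_r(q,\alpha)).$$
*Otherwise $\varepsilon^*(q,\alpha)=O(\alpha^4\log\frac1\alpha)$. Every $\varepsilon<1$ above these bounds is attained with $k=O(\varepsilon^{-2}\log\frac2\delta)$ rows.*

The theorem comes from two perturbations of $\Gamma_r$.

**Proposition 3.2** *Let $r\ge1$. There are constants $\gamma_0,C_1,C_2>0$ with the following property. Let $\alpha^2\le\gamma\le\gamma_0$, and if $r=1$ let also $\gamma\ge C_2\alpha^2\log\frac1\alpha$. Then there are symmetric variables $X^-,X^+$ of variance $1$, bounded by $1/\alpha$, with*

$$\mathrm{Prob}[X^-\ne0]=q_r-\gamma,\qquad b(X^-,\alpha)=O(\gamma\,\alpha^{4r-2}),$$
$$\mathrm{Prob}[X^+\ne0]\le q_r+C_1\gamma,\qquad b(X^+,\alpha)=O(\alpha^{4r+2}/\gamma).$$

**Proof of Theorem 3.1.** We use Lemma 2.1 throughout. Let $q$ be outside the window, and take $C_0$ so large that the extra condition for $r=1$ is met below. First we claim that

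$$\varepsilon^*(q,\alpha)=O\big(\alpha^{4r+2}/(q-q_r+\alpha^2)\big).$$

For $r=0$ this is Corollary 2.3, or trivial if $q<\alpha^2$. For $r\ge1$ and $q-q_r\ge C_1\alpha^2$, use $X^+$ with $\gamma=\min(\gamma_0,(q-q_r)/C_1)$. In the remaining case $r\ge2$, and we use $X^-$ with $\gamma=\alpha^2$.

This bound is $O(F_r)$ unless $q_{r+1}-q$ is below a small constant. In that case use $X^-$ for the index $r+1$, with $\gamma=q_{r+1}-q+\alpha^2$. The bound inside the window follows by monotonicity from the one at its left endpoint. $\square$

The next fact explains why $\frac13$ differs from the later thresholds: $\Gamma_1$ is lattice-valued, and its successors are not.

**Lemma 3.3** *For $r\ge2$, some ratio $\zeta_j/\zeta_i$ is irrational.*

**Proof.** The $\zeta_i^2$ are algebraic integers. The coefficients of $H_{2r+1}$ show that their sum is $r(2r+1)$ and their product is the odd number $(2r+1)!!$. Suppose all ratios are rational. Then, because of the sum, the $\zeta_i^2$ are rational, and hence they are odd integers with a common squarefree part. Being distinct, they satisfy

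$$r(2r+1)\ge1^2+3^2+\dots+(2r-1)^2=r(2r+1)(2r-1)/3.$$

So $r=2$. But then $\zeta_i^2=5\pm\sqrt{10}$, a contradiction. $\square$

**Proof of Proposition 3.2.** Let $U$ be uniform on $[-1,1]$. Consider the symmetric variable $X$ with

$$|X|=\begin{cases}\sqrt{z_i}\,(1+\sqrt\gamma\,U)&\text{with probability }w_i,\quad i=1,\dots,r,\\ \gamma^{-1/2}&\text{with probability }v\gamma^{2r+1},\\0&\text{otherwise,}\end{cases}$$

where $0\le v\le2(2r+1)!$. Gaining one more moment by a distant small mass is a familiar device in the moment problem (cf. [12]). With $m_l=\sum_iw_iz_i^l$, we have for $1\le l\le2r+2$

$$\mu_l(X)=(1+O(\gamma))\,m_l+v\gamma^{2r+1-l},\tag{1}$$

and the factor $1+O(\gamma)$ does not depend on $w,z,v$.

Let $(w^0,z^0)$ be the parameters of $\Gamma_r$, so that $z_i^0=\zeta_i^2$. For $j=0,1$, the map $(w,z)\mapsto(m_j,\dots,m_{j+2r-1})$ has a nonsingular Jacobian at this point. Indeed, a dependence among its rows would give a polynomial $z^jP(z)$, with $P\ne0$ of degree at most $2r-1$, having $r$ positive double zeros. So both maps have smooth local inverses. Below, the prescribed values of the $m_l$ are within $O(\gamma)$ of those at $(w^0,z^0)$, by (1) and (F2). Therefore solutions $(w,z)=(w^0,z^0)+O(\gamma)$ exist if $\gamma_0$ is small.

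For $X^-$, put $v=0$ and solve $m_0=q_r-\gamma$ and $\mu_l(X)=\mu_l(G)$ for $1\le l\le2r-1$. Then $\mu_{2r}(X)-\mu_{2r}(G)=O(\gamma)$ and $\mu_{2r+1}(X)=O(1)$.

For $X^+$, solve $\mu_l(X)=\mu_l(G)$ for $1\le l\le2r$. The solution is continuous in $v$, and

$$\mu_{2r+1}(X)-\mu_{2r+1}(G)=v-(2r+1)!+O(\gamma).$$

So some $v$ makes this difference zero. Then $\mathrm{Prob}[X\ne0]=q_r+O(\gamma)$ and $\mu_{2r+2}(X)=O(1/\gamma)$.

We apply Lemma 2.2 with $d=2r+1$ and $d=2r+2$, respectively. Its moment terms are as claimed, and it remains to control $\psi$. Writing $\operatorname{sinc}y=(\sin y)/y$, we have

$$1-|\psi(u)|\ge\sum_iw_i\big(1-|\cos(\sqrt{z_i}\,u)\operatorname{sinc}(\sqrt{\gamma z_i}\,u)|\big)\ge cD(u),$$

where $c>0$ is a constant and $D(u)=\sum_i\sin^2(\sqrt{z_i}\,u)+\min(1,\gamma u^2)$. Thus the hypothesis of the lemma holds with constants $a$ and $u_0$. Its last two terms are $O(\alpha^{4r+2})$, which suffices, provided that

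$$D(u)\ge\frac{4r+2}c\,\alpha^2\log\frac1\alpha\qquad\text{for all }u\ge u_0.\tag{2}$$

The term $\min(1,\gamma u^2)$ gives (2) if $\gamma\ge C_2\alpha^2\log\frac1\alpha$ with $C_2$ large, and also if $u\ge\log\frac1\alpha$. If neither holds, then $r\ge2$. Let $\rho=\zeta_j/\zeta_i$ be irrational, and let $h,h'$ be the integers nearest to $\zeta_iu/\pi$ and $\zeta_ju/\pi$. If $h=0$, then $|\sin\zeta_iu|=\Omega(1)$. Otherwise Liouville's theorem for the algebraic number $\rho$ gives

$$|\sin\zeta_iu|+|\sin\zeta_ju|=\Omega(|h\rho-h'|)=\Omega(h^{-C})=\Omega\big((\log\tfrac1\alpha)^{-C}\big).$$

Replacing $\zeta_i,\zeta_j$ by $\sqrt{z_i},\sqrt{z_j}$ changes the sines by $O(\gamma u)=O(\alpha^2\log^2\frac1\alpha)$. So (2) holds in this case too. $\square$

# 4 Arbitrary matrices

**Theorem 4.1** *Let $r\ge0$, let $q\in[q_r,q_{r+1}]$, and let $\alpha$ be sufficiently small in terms of $r$. Let $A$ be an $(\alpha,\varepsilon,\delta)$-embedding of density at most $q$, with any number of rows, where*

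$$\delta\le\varepsilon^2\qquad\text{and}\qquad n\ge\max(\varepsilon^{-2},\alpha^{-3}).\tag{3}$$

*Then $\varepsilon=\Omega(F_r(q,\alpha))$, with a constant depending only on $r$. If $q\le\frac13$, then also $\varepsilon=\Omega(\alpha^4\log\frac1\alpha)$.*

We may assume that $\varepsilon$ is below a small absolute constant. Put $\alpha_1=\alpha/12$. We first pass from the matrix to one of its entries. The following lemma holds for all $\alpha,q\in(0,1]$, with absolute constants.

**Lemma 4.2** *For $A$ as above, there is a random vector $R\in\mathbf R^n$, with $\|R\|^2=n$ and at most $qn$ nonzero coordinates, that has the following property. Given $R$, let $X,X_1,X_2,\dots$ be independent, each a uniformly chosen coordinate of $R$ multiplied by a random sign. Then*

$$\mathbf E\,|s(X_1+\dots+X_m)+\tau G|=\beta+O(\varepsilon)\tag{4}$$

*whenever $0\le s\le\alpha_1$, $0\le m\le2\alpha_1^{-2}$, and $ms^2+\tau^2=1$.*

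**Proof.** We test $A$ on the vector

$$\xi=s\sum_{j=1}^m\sigma_je_{J_j}+\frac{\tau}{\sqrt n}\,g .$$

Here the $\sigma_j$ are random signs, the $J_j$ are uniform indices, and $g$ is a standard Gaussian vector, all independent of each other and of $A$.

Direct calculation gives $\mathbf E[\xi\xi^T]=I/n$ and $\mathrm{Var}[\|\xi\|^2]=O(1/n)$. So $\mathbf E\|\xi\|=1+O(\varepsilon)$, and $\|\xi\|<\frac12$ has probability $O(1/n)$. Some index occurs six times with probability at most $m^6/n^5$, and $\|g\|_\infty>\alpha_1\sqrt n$ has probability at most $2ne^{-\alpha_1^2n/2}$. Both are $O(1/n)$ by (3). Outside these events $\xi$ is $\alpha$-spread. Hence the *failure* event $|\,\|A\xi\|_1-\|\xi\|\,|>\varepsilon\|\xi\|$ has probability $O(\varepsilon^2)$.

Let $a_i$ be the rows of $A$, and let $W=\sum_i\|a_i\|/\sqrt n$. For fixed $A$, Minkowski's inequality gives $\mathbf E_\xi\|A\xi\|_1^2\le W^2$. For the test with $m=0$ we have $\mathbf E_\xi\|A\xi\|_1=\beta W$. If a fixed $A$ fails this test with probability at most $\frac14$, then $\beta W\le2+W/2$ by Cauchy–Schwarz, and so $W\le7$. By Markov's inequality, $\mathrm{Prob}[W>7]=O(\varepsilon^2)$.

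Replace $A$ by $0$ whenever $W>7$. Every test still fails with probability $O(\varepsilon^2)$, and Cauchy–Schwarz now gives $\mathbf E\|A\xi\|_1=1+O(\varepsilon)$. In particular, $\beta\,\mathbf E[W]=1+O(\varepsilon)$.

Choose a pair $(A,i)$ from the law of $A$ weighted by $\|a_i\|$, and put $R=\sqrt n\,a_i/\|a_i\|$. Then
$$\mathbf E|\langle R,\xi\rangle|=\mathbf E\|A\xi\|_1/\mathbf E[W]=\beta+O(\varepsilon),$$
which is (4). $\square$

Thus $X$ is symmetric, has variance $1$, and vanishes with probability at least $1-q$. We have no useful bound on its higher moments, so we use the Laplace transform of $X^2$ instead.

**Proposition 4.3** *For every fixed $N\ge2$ and all $\theta\in[0,\alpha_1^2/(2N)]$,*

$$\mathbf E[e^{-\theta X^2}]=\mathbf E[e^{-\theta G^2}]+O(\eta),\qquad\text{where }\eta=\alpha^2\varepsilon+\alpha^{2N}.$$

**Proof of Theorem 4.1.** Take $N=2r+4$. Suppose that $f(y)=\sum_jc_je^{-\theta_jy^2}$ is nonnegative, that $f(0)=1$, and that the $\theta_j$ are in the range of the proposition. Then

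$$1-q\le\mathbf E[f(X)]\le\mathbf E[f(G)]+O\Big(\eta\sum_j|c_j|\Big).\tag{5}$$

Let $\theta$ be a sufficiently small constant multiple of $\alpha^2$, and put $V=V(y)=(1-e^{-\theta y^2})/\theta$. Since $0\le y^2-V\le\theta y^4/2$, replacing $V$ by $y^2$ in any of the functions below changes $\mathbf E[f(G)]$ by $O(\theta)$.

*The approach to $q_{r+1}$.* Let $f=K_{r+1}(V)^2e^{-B\theta y^2}$. For $B\theta\le1$ we have $1-e^{-B\theta y^2}\ge B\theta(1-e^{-y^2})$. So (F2) gives

$$\mathbf E[f(G)]\le1-q_{r+1}-\Omega(B\theta)+O(\theta),$$

with constants independent of $B$. Fix a constant $B$ for which this is at most $1-q_{r+1}-\theta$. Since $\sum|c_j|=O(\theta^{-2r-2})$, inequality (5) gives $\eta=\Omega(\theta^{2r+2}(q_{r+1}-q+\theta))$. The term $\alpha^{2N}$ is negligible, and therefore

$$\varepsilon=\Omega\big(\alpha^{4r+2}(q_{r+1}-q+\alpha^2)\big).$$

This is $\Omega(F_r)$ unless $q-q_r$ is below a small constant.

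*The departure from $q_r$.* In that case let $f=K_r(V)^2(1-\kappa V)^2$, where $\kappa=B'(q-q_r+\theta)$. For small $\kappa$,

$$\mathbf E[f(G)]\le1-q_r-\Omega(\kappa)+O(\theta),$$

which is at most $1-q-\Omega(\kappa)$ if the constant $B'\ge1$ is large. Now $\sum|c_j|=O(\kappa^2\theta^{-2r-2})$. So (5) gives $\eta=\Omega(\theta^{2r+2}/\kappa)$, and again $\varepsilon=\Omega(F_r)$.

*The logarithm.* Let $q\le\frac13$ and $\psi(u)=\mathbf E[\cos uX]$. We may assume $\varepsilon\le\alpha^3$. Then $\nu=\alpha^2+\varepsilon/\alpha^2$ is at most $2\alpha$.

We first show that $X$ is nearly lattice-valued. For $f=K_1(V)^2=(1-V/3)^2$, the right-hand side of (5) is $\frac23+O(\nu)$. The atom at $0$ already contributes at least $\frac23$, so $\mathbf E[f(X);X\ne0]=O(\nu)$. Let $y_0=\sqrt3+O(\theta)$ solve $V(y_0)=3$, and put $u_*=2\pi/y_0$. Since $V$ increases on $[0,\infty)$ and $V'\ge1$ on $[1,3]$,

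$$1-\cos u_*y=O\big(\min(1,(|y|-y_0)^2)\big)=O(f(y)).$$

Hence $\psi(u_*)\ge1-O(\nu)$. As $|\psi''|\le1$, we have $\psi\ge1-O(\nu)$ on an interval $I$ of length $\alpha$ with endpoint $u_*$.

Next we check that

$$\psi(u)\ge e^{-u^2/2}\qquad\text{for all }u.\tag{6}$$

For $u^2\ge3$ this follows from $\psi\ge\frac13$. For $u^2\le3$, regard $X$ as $0$ with probability $\frac23$ and otherwise as a variable with second moment $3$. The function $z\mapsto\cos\min(\sqrt z,\pi)$ is convex and at most $\cos\sqrt z$. So Jensen's inequality and Taylor's formula give

$$\psi(u)\ge\tfrac23+\tfrac13\cos(\sqrt3u)\ge1-\tfrac{u^2}2+\tfrac{u^4}8-\tfrac{u^6}{80}\ge1-\tfrac{u^2}2+\tfrac{u^4}8-\tfrac{u^6}{48}+\tfrac{u^8}{384}\ge e^{-u^2/2}.$$

Now use (4) with an even $m\in[\alpha_1^{-2},2\alpha_1^{-2}]$, $s=m^{-1/2}$, and $\tau=0$. Let $\psi_R(u)=\mathbf E[\cos uX\mid R]$. By convexity, $\mathbf E[\psi_R^m]\ge\psi^m$. So (F1) gives

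$$s\int_0^\infty\big(\psi(u)^m-e^{-mu^2/2}\big)\frac{\mathrm du}{u^2}\le O(\varepsilon).$$

The integrand is nonnegative by (6), and on $I$ it is $\Omega(e^{-O(m\nu)})$. Hence $\varepsilon=\Omega(\alpha^2e^{-C\varepsilon/\alpha^4})$ for a constant $C$. Together with $\varepsilon\le\alpha^3$, this forces $\varepsilon=\Omega(\alpha^4\log\frac1\alpha)$. $\square$

It remains to prove the proposition. Equation (4) with $m=1$ has error $O(\varepsilon)$, and the sharp exponents depend on improving this to about $\alpha^2\varepsilon$. The next lemma does so by showing that the bias of one coordinate accumulates over $\alpha^{-2}$ coordinates, however the rows are mixed.

**Lemma 4.4** *Let $\Phi(\theta)=\mathbf E|\sqrt\theta\,X+G|$. For $0\le\theta\le\alpha_1^2$,*
$$\Phi(\theta)=\beta\sqrt{1+\theta}+O\big(\alpha^2\varepsilon+e^{-1/(4\alpha)}\big).$$

**Proof.** Let $s^2=\theta/(1+\theta)$, and let $M$ be the largest even integer not exceeding $\alpha_1^{-2}/4$. Put

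$$\rho=\psi_R(st)\,e^{s^2t^2/2},\qquad\Delta_m=\int_0^\infty\mathbf E[\rho^m-1]\,e^{-t^2/2}\,\frac{\mathrm dt}{t^2}.$$

By (F1) and (4), $\Delta_m=O(\varepsilon)$ for $m\le2M$. Also $\Delta_1=\frac\pi2\big(\beta-\Phi(\theta)/\sqrt{1+\theta}\big)$, so we must estimate $\Delta_1$.

Since $M$ is even, $M(\rho-1)\le\rho^M-1$ for all real $\rho$. Thus $M\Delta_1\le\Delta_M$.

For the other direction, first let $t\le\alpha^{-1/2}$. Since $\mathbf E[X^2\mid R]=1$,
$$\rho\ge(1-s^2t^2/2)(1+s^2t^2/2)\ge1-\frac1{2M}.$$
Thus $\rho>0$ and $\rho^M\ge\frac12$. By (F3),

$$M(\rho-1)\ge\log\rho^M\ge3(\rho^M-1)-(\rho^{2M}-1).$$

For $t>\alpha^{-1/2}$ we use only $|\rho|^m\le e^{t^2/4}$, valid for $m\le2M$. Integration gives

$$M\Delta_1\ge3\Delta_M-\Delta_{2M}-O(Me^{-1/(4\alpha)}).$$

Dividing both estimates by $M$ proves the lemma. $\square$

**Proof of Proposition 4.3.** The function $h(y)=\mathbf E|y+G|$ satisfies $h'(y)=\beta\int_0^ye^{-u^2/2}\mathrm du$ and $h(y)-yh'(y)=\beta e^{-y^2/2}$. Therefore

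$$\Phi'(\theta)=\frac\beta2\,\mathbf E\Big[X^2\int_0^1e^{-\theta X^2u^2/2}\,\mathrm du\Big],\qquad\Phi(\theta)-2\theta\Phi'(\theta)=\beta\,\mathbf E[e^{-\theta X^2/2}].$$

The same identities hold for $G$ in place of $X$, with $\Phi_0(\theta)=\beta\sqrt{1+\theta}$. By Lemma 4.4, it is enough to show that $\theta(\Phi'(\theta)-\Phi_0'(\theta))=O(\eta)$ for $0<\theta\le\alpha_1^2/N$.

Let $P$ be the polynomial interpolating $\Phi$ at $N$ positive nodes $\theta,\theta_2,\dots,\theta_N$. Then, for some $\vartheta>0$,

$$\Phi'(\theta)-P'(\theta)=\frac{\Phi^{(N)}(\vartheta)}{N!}\prod_{i=2}^N(\theta-\theta_i).$$

The formula for $\Phi'$ shows that $\Phi^{(N)}$ has constant sign. The node sets $\{\theta,2\theta,\dots,N\theta\}$ and $\{\theta/2\}\cup\{\theta,2\theta,\dots,(N-1)\theta\}$ therefore give errors of opposite signs. So $\Phi'(\theta)$ lies between the two values of $P'(\theta)$.

Each of these is a combination of values of $\Phi$ with coefficients $O(1/\theta)$. Replacing $\Phi$ by $\Phi_0$ changes it by $O(\eta/\theta)$, and the result is $\Phi_0'(\theta)+O(\theta^{N-1})$. This proves the required estimate. $\square$

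# 5 Matrices with few zeros

The thresholds accumulate at $1$, and the constants above depend on $r$. The following estimate is coarser but uniform. It is symmetric in the spread and the fraction of zeros, and it includes $\alpha=1$, where all vectors are allowed.

**Theorem 5.1** *There are absolute constants $c,C>0$ such that for all $p\in(0,\frac17]$ and $\alpha\in(0,1]$,*

$$c\,\min(p,\alpha)^{C/\max(p,\alpha)^2}\le\varepsilon^*(1-p,\alpha)\le C\,\min(p,\alpha)^{c/\max(p,\alpha)^2}.$$

For the upper bound we move part of the Gaussian mass to $0$, using a higher-order Gaussian kernel of the kind known in density estimation [14]. Let $\varphi$ be the density of $G$, and let $Q_r(\lambda)=e^{-\lambda}\sum_{j>r}\lambda^j/j!$.

**Lemma 5.2** *Let $r=\lfloor1/(49p^2)\rfloor\ge1$. There is a symmetric variable $X$ of variance $1$, consisting of an atom of mass $p$ at $0$ and a part with density at most $2\varphi$, whose characteristic function is*
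$$\psi(u)=e^{-u^2/2}+p\,Q_r(u^2/4).$$

**Proof.** Let $\mathcal K(x,y)=\sum_{j\le2r}H_j(x)H_j(y)/j!$. Mehler's formula states that, for $0\le\rho<1$,
$$\sum_j\rho^jH_j(y)^2/j!=(1-\rho^2)^{-1/2}e^{\rho y^2/(1+\rho)}.$$
With $\rho=1-\frac1{2r+1}$ it gives $\mathcal K(y,y)\le e\sqrt{2r+1}\,e^{y^2/2}$. By Cauchy–Schwarz, the even function $h(y)=\sqrt2\,\varphi(\sqrt2y)\,\mathcal K(0,\sqrt2y)$ satisfies $|h|\le7\sqrt r\,\varphi\le\varphi/p$.

We have $H_{2j}\varphi=\varphi^{(2j)}$ and $H_{2j}(0)/(2j)!=(-1)^j/(2^jj!)$. So the Fourier transform of $h$ is $1-Q_r(u^2/4)$. Give $X$ mass $p$ at $0$ and density $\varphi-ph$ elsewhere. Its variance is $1$ because $Q_r(u^2/4)=O(u^4)$. $\square$

**Proof of Theorem 5.1.** *Upper bound.* The variable of Lemma 5.2 satisfies the exponential moment condition of Lemma 2.1 with an absolute constant. We estimate its bias by (F1), where the integrand is nonnegative. Let $T=\sqrt{r/\alpha}\ge1$.

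For $t\le T$, the inequality $Q_r(\lambda)\le\lambda^{r+1}/(r+1)!$ gives

$$\prod_j\psi(x_jt)-e^{-t^2/2}\le\sum_jQ_r(x_j^2t^2/4)\le t^2\,\frac{(\alpha^2T^2/4)^r}{r!}\le t^2(e\alpha/4)^r.$$

This range contributes at most $T(e\alpha/4)^r=O((\alpha/2)^{r/2})$.

For $t\ge T$, note that $\psi(u)\le w^2+p(1-w)\le\max(w,p)$, where $w=e^{-u^2/4}$. Hence $\psi(x_jt)\le\max(e^{-t^2/4},p^{1/\alpha^2})^{x_j^2}$. Multiplying over $j$ and using $e^{-1/\alpha}\le\alpha/2$, we obtain

$$b(X,\alpha)=O\big((\alpha/2)^{r/4}+p^{1/\alpha^2}\big).$$

Since $r=\Omega(p^{-2})$ and $y^2\log(2/y)$ increases on $(0,1]$, both terms are within the asserted bound.

*Lower bound for $p\le\alpha$.* Consider an embedding of density at most $1-p$ satisfying (3), with $\varepsilon$ small, and let $X,X_1,\dots$ now be as in Lemma 4.2. Put $m=\lceil\alpha_1^{-2}\rceil$, $Y=(X_1+\dots+X_m)/\sqrt m$, and $t=p^m$. Then $\mathrm{Prob}[Y=0]\ge t$. We have $\mathbf E|y+tG|\ge|y|$ for all $y$, with an excess of $\beta t$ at $y=0$. So two applications of (4) give

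$$\beta+\beta t^2-O(\varepsilon)\le\mathbf E|Y+tG|\le\beta\sqrt{1+t^2}+O(\varepsilon).$$

Hence $\varepsilon=\Omega(t^2)=\Omega(p^{2m})$.

*Lower bound for $\alpha\le p$.* Let $s\le\alpha_1/2$. By (4) and homogeneity, the convex function $\tau\mapsto\mathbf E|sX+\tau G|$ is within $O(\varepsilon)$ of $\beta\sqrt{s^2+\tau^2}$ on $[\frac12,\frac32]$. Its derivative at $1$ is $\beta\,\mathbf E[e^{-s^2X^2/2}]$. Comparing this with the two difference quotients of step $\sqrt\varepsilon$ gives

$$\mathbf E[e^{-\theta X^2}]=\mathbf E[e^{-\theta G^2}]+O(\sqrt\varepsilon)\qquad\text{for }0\le\theta\le\alpha_1^2/8.\tag{7}$$

Let $d\ge1$, $L=8\sqrt d$, and $\theta=\alpha_1^2/(16d)$. Using the Chebyshev polynomial $T_{2d+1}$, define a polynomial $P$ of degree $d$ by

$$P(y^2)=(-1)^d\,\frac{T_{2d+1}(y/L)}{(2d+1)\,y/L}.$$

Then $P(0)=1$, and the zeros of $P$ are $L^2\sin^2\frac{\pi i}{2d+1}\ge\frac1d$, $i=1,\dots,d$. Moreover, $|P(y^2)|\le\min(1,4/(\sqrt d\,|y|))$ for $|y|\le L$, and $|P(y^2)|\le(2y/L)^{2d}$ for $|y|\ge L$.

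Let $f=P(V)^2$, with $V=(1-e^{-\theta y^2})/\theta$ as before. We have $V\le y^2$ always, and $V\ge y^2/2$ for $|y|\le L$. Therefore

$$\mathbf E[f(G)]\le\mathbf E\Big[\min\Big(1,\frac{32}{dG^2}\Big)\Big]+\mathbf E\big[(2G/L)^{4d}\big]\le O(d^{-1/2})+16^{-d}.$$

This is at most $p/2$ for a suitable $d=O(p^{-2})$. On the other hand, $\mathbf E[f(X)]\ge p$.

The function $f$ is a combination of the $e^{-j\theta y^2}$, $0\le j\le2d$. By the bound on the zeros of $P$, the absolute values of its coefficients sum to at most $(1+2d/\theta)^{2d}$. This is $\alpha^{-O(1/p^2)}$, because $d=O(\alpha^{-2})$ and $\alpha\le\frac17$. So (7) gives $p/2\le O(\sqrt\varepsilon)\,\alpha^{-O(1/p^2)}$, and hence $\varepsilon=\Omega(\alpha^{C/p^2})$. $\square$
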